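\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\hv}{\widehat{v}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hx}{\widehat{x}}
\newcommand{\Algo}{\textsc{reshape}}
\newcommand{\Cover}{\textnormal{SimplexCover}}
\newcommand{\Tess}{\textnormal{BoxTessellation}}

\title{Optimistic Optimization of Anisotropic Functions\\ with Learned Partitions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the global maximization of a black-box function on $[0,1]^d$ from $n$ evaluations. Optimistic algorithms such as SOO, POO and SequOOL adapt to unknown smoothness, but only when that smoothness fits a partition chosen in advance. Munos (2014) left open whether the partition can itself be learned, so as to handle different orders of smoothness in different directions. We show that it can. One parameter-free algorithm competes with every volume-doubling, translation-invariant semi-metric with convex balls. The axes of the balls are unknown, and may rotate and stretch as the radius shrinks. If the near-optimality dimension is $z=0$ under any such semi-metric, the simple regret is $\exp(-\widetilde\Omega(n))$ without noise and $\widetilde O(n^{-1/2})$ with noise. For weakly Lipschitz functions and any $z>0$, it is $\widetilde O(n^{-1/z})$ and $\widetilde O(n^{-1/(z+2)})$, which are the rates of algorithms that know the semi-metric. With smoothness at the maximizer only, we get the same rates in the plane, and in higher dimension $z$ is replaced by $2z$. In contrast, every fixed partition has near-optimality dimension arbitrarily close to $d-1$, or larger, on some function with $z=0$. Our technique comes from exact cluster recovery, where a rounding of a few sample points stands in for an unknown norm.
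\end{abstract}

\section{Introduction}
Maximizing a function from few, possibly noisy, evaluations is a basic task in bandits, planning and hyperparameter tuning. The optimistic approach~\cite{KSU,HOO,Munos11,Munos14} solves it without convexity or differentiability. One assumes that $f$ is smooth near its maximum with respect to a semi-metric $\ell$, and that the $\varepsilon$-optimal points fit in about $\varepsilon^{-z}$ balls of radius $\varepsilon$. The number $z$ is the \emph{near-optimality dimension}. If $\ell$ is known, the simple regret after $n$ exact evaluations is of order $n^{-1/z}$, and is exponentially small when $z=0$. With noise it is of order $n^{-1/(z+2)}$, up to logarithms.

A line of work has removed the knowledge of $\ell$~\cite{Munos11,StoSOO,POO,BGV}. All of these algorithms, however, refine a hierarchical partition that is fixed in advance, and they compete only with semi-metrics whose balls resemble its cells. Take $f(x)=1-|x_1|-x_2^2$. Its $\varepsilon$-optimal set is roughly an $\varepsilon\times\sqrt\varepsilon$ rectangle. This is one ball of the right semi-metric, but it meets $\varepsilon^{-1/2}$ squares of side $\varepsilon$, so the guarantee drops from exponential to polynomial. Munos~\cite[Chapter 4]{Munos14} poses the problem of building the partition adaptively, so as to obtain better rates when the order of smoothness depends on the direction. Known solutions concern directions that are coordinate axes~\cite{Bull}, or functions with a hidden low-dimensional structure~\cite{ST}.

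In this work we handle unknown directions and unknown exponents together. In fact the balls can be arbitrary convex bodies, whose shape changes freely from one scale to the next. Our main result is that not knowing these bodies costs only logarithmic factors in fixed dimension. This holds for $z=0$ under the local assumption of~\cite{Munos11}, and for every $z$ under the weak Lipschitz assumption of~\cite{HOO}.

The starting point is an idea of Bressan, Cesa-Bianchi, Lattanzi and Paudice~\cite{BCLP}, who recover clusters that have a margin in an unknown norm. They never estimate the norm. They sample a cluster, compute a rounding of the sample, use a PAC bound to show that the rounding captures much of the cluster, and tessellate it into hyperrectangles. We treat the near-optimal set at each scale as such a cluster. The new obstacle is that this set is a union of many convex pieces, and no oracle tells us which samples belong together. Samples from distant pieces can line up into long thin shapes that look as convincing as the true one. Our main technical step builds a single box that contains the true shape without identifying it, yet is small enough to be laid around every good sample.

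\section{Preliminaries and definitions}\label{sec:prel}
Let $d\ge2$ and $\X=[0,1]^d$, and let $f:\X\to[0,1]$ be a Borel function with supremum $f^*$. Write $\Delta(x)=f^*-f(x)$ and, for every integer $h$,
\[
X_h=\{x\in\X:\Delta(x)\le2^{-h}\}.
\]
Thus $X_h=\X$ for $h\le0$. An algorithm makes at most $n\ge3$ adaptive evaluations and outputs a point $x$, whose \emph{regret} is $\Delta(x)$. Evaluations are either exact, or corrupted by independent centered $1$-subgaussian noise.

We write $|A|$ for volume, $\#S$ for cardinality, and $A+B$ for Minkowski sum. A convex body is a compact convex set of positive volume. It is symmetric if $B=-B$.

\begin{definition}[Convex smoothness]\label{def:smooth}
Let $\Lambda\ge2$ and $z\ge0$. A \emph{profile} is a sequence of convex bodies $B_0\supseteq B_1\supseteq\cdots$ with $|B_0|\ge1/\Lambda$ and $|B_{h+1}|\ge|B_h|/\Lambda$. We set $B_h=B_0$ for $h<0$. The function $f$ satisfies one of the conditions below if, for some profile, the condition holds at all $h\ge0$.
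\begin{itemize}
\item[(L)] $x^*+B_h\subseteq X_h$, where $x^*$ does not depend on $h$. Moreover, $X_h$ is covered by at most $\Lambda2^{zh}$ convex bodies of volume at most $|B_h|$.
\item[(T)] Condition (L) holds, and the covering bodies are translates of $B_h$.
\item[(W)] $B_h$ is symmetric, $|X_h|\le\Lambda2^{zh}|B_h|$, and $|X_{h-1}\cap(x+B_h)|\ge|B_h|/\Lambda$ for all $x\in X_h$.
\end{itemize}
\end{definition}

The profile, $\Lambda$ and $z$ are unknown to the algorithm. To relate these conditions to the usual ones, let $\ell(x,y)=\phi(y-x)$, where $\phi$ is even and the balls $B_h=\{\phi\le2^{-h}\}$ form a profile. Near-optimality dimension $z$ gives a cover of $X_h$ by $O(2^{zh})$ translates of $B_h$. The local assumption $\Delta(x)\le\ell(x^*,x)$ of~\cite{Munos11} then gives (T). The weak Lipschitz assumption $\Delta(y)\le\Delta(x)+\max\{\Delta(x),\ell(x,y)\}$ of~\cite{HOO} gives (W). In both cases we need a constant fraction of each ball involved to lie inside $\X$. This holds, for instance, if these balls lie in $\X$ for all large $h$.

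Here are two examples of (L) with $z=0$. In the first, $x^*$ is an interior point and $\Delta(x)$ is within constant factors of
\[
\max_{i\le d}|\langle a_i,x-x^*\rangle|^{\alpha_i},
\]
for any basis $a_1,\dots,a_d$ and any exponents $\alpha_i>0$. There may be finitely many such peaks, each with its own basis and exponents. In the second, $\Delta$ is within constant factors of a continuous convex function with minimum $0$. Its sublevel sets give the profile, and $\Lambda$ does not depend on any condition number. In both examples $f$ may be discontinuous and have infinitely many local maxima.

\begin{definition}[Exponent]
An algorithm \emph{attains exponent} $\zeta\ge0$ if, with probability at least $1-1/n$, its regret is at most
\[
\underbrace{C\exp\Big(-\frac{n}{C\ln^Cn}\Big)}_{\text{exact evaluations, }\zeta=0},\qquad
\underbrace{C\Big(\frac{\ln^Cn}{n}\Big)^{1/\zeta}}_{\text{exact evaluations, }\zeta>0},\qquad
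\underbrace{C\Big(\frac{\ln^Cn}{n}\Big)^{1/(\zeta+2)}}_{\text{noisy evaluations}}.
\]
\end{definition}
Here, and in the $O(\cdot)$ notation, constants depend only on $d$, $\Lambda$ and $z$ unless stated otherwise. Exponent $z$ is what DOO~\cite{Munos11} and HOO~\cite{HOO} attain when given $\ell$ and a partition tailored to it.

\section{Our contribution}
Our main contribution is the algorithm \Algo, which learns the shape of its search region at every scale.

\begin{theorem}\label{thm:main}
\Algo\ is given only $n$, $d$, and whether the evaluations are noisy. For fixed $d$ it runs in time polynomial in $n$ in the real number model. It attains:
\begin{enumerate}
\item exponent $(d+1)z$ under (L), and in particular exponent $0$ when $z=0$;
\item exponent $z$ under (W);
\item exponent $z$ under (T) if $d=2$, and exponent $2z$ under (T) for every $d$.
\end{enumerate}
\end{theorem}

Thus \Algo\ matches the algorithms that know the semi-metric whenever $z=0$, or $f$ is weakly Lipschitz, or $d=2$. In the remaining case of (T), with $z>0$ and $d\ge3$, we fall short by a factor of two in $z$. The constants are exponential in a power of $d$, and we have not tried to optimize them.

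The algorithm maintains a search region for each scale $h$. A round has three steps (Sections~\ref{sec:single} and~\ref{sec:all}):
\begin{enumerate}
\item \textbf{Sampling.} We evaluate uniform points of an earlier region and mark those that are nearly optimal. By VC bounds, this reveals the near-optimal volume inside all simple polytopes at once.
\item \textbf{Rounding.} Some $d+1$ samples span a simplex that is, up to a constant dilation, a copy of the unknown body $B_h$. This gives a polynomial list of shapes, one of which is right.
\item \textbf{Covering or tessellating.} Under (L), we keep a dilation of every simplex that is dense in good samples. Under (W), we merge $d$ shapes into one box, tessellate space along its axes, and keep the cells near good samples.
\end{enumerate}

Our second contribution shows that no clever choice of a fixed partition achieves the same (Theorem~\ref{thm:lb} in Section~\ref{sec:lb}). For example, consider a peak that is linear in one direction and quadratic in the others. For every fixed partition and almost every placement of the peak, the near-optimality dimension is at least $(d-1)/2$. The guarantees of~\cite{POO,BGV} are then no better than about $n^{-2/(d-1)}$ without noise and $n^{-2/(d+3)}$ with noise. Theorem~\ref{thm:main} gives $\exp(-\widetilde\Omega(n))$ and $\widetilde O(n^{-1/2})$.

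\section{Related work}
Zooming~\cite{KSU}, HOO~\cite{HOO} and DOO~\cite{Munos11} are given the smoothness. SOO~\cite{Munos11}, StoSOO~\cite{StoSOO}, POO~\cite{POO}, and SequOOL and StroquOOL~\cite{BGV} are given only a partition. The last two attain the exponent defined by that partition. We borrow from this line the device of running many parameter settings and comparing their outputs.

The closest earlier result is due to Bull~\cite{Bull}, whose adaptive-treed bandits choose online which coordinate to split. With noise, they obtain square-root rates for functions with finitely many polynomial peaks, including peaks with a different power along each coordinate axis. They also control cumulative regret, which we do not. Their cells are axis-parallel boxes, which cannot follow a thin oblique peak. Sunkara and Tripathy~\cite{ST} adapt the partition to a hidden low-dimensional structure. We assume none, and allow a different shape at every scale. To our knowledge, none of the three parts of Theorem~\ref{thm:main} was known.

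Ellipsoid methods adapt to unknown geometry for convex~\cite{AFHKR} and star-convex~\cite{LV} objectives, with polynomial dependence on $d$. Our functions need not belong to either class. Pure adaptive search~\cite{ZS} converges quickly given exact samples from superlevel sets. Fitting ellipsoids to good samples and sampling from enlarged copies is a well-known heuristic, used in different forms by CMA-ES~\cite{CMA} and MultiNest~\cite{MN}. Our covering routine can be read as a provable version of it.

Our use of a rounded sample in place of an unknown norm comes from~\cite{BCLP}; see also~\cite{BCLP21}. We round with simplices instead of ellipsoids, so that all regions are unions of polytopes. The farthest-vector rule in our tessellation is the standard one for approximate bounding boxes~\cite{BH}. Our volume estimates use an inequality of Rogers--Shephard type~\cite{RS}, the two-slices argument from the Kakeya literature (see~\cite{Bourgain}), and a theorem of C\'ordoba~\cite{Cordoba}.

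\section{Shrinking the search region in a single round}\label{sec:single}
This section contains the geometric core of the algorithm. We use the constants
\[
s=3d+1,\quad\omega=2^dd!,\quad\kappa=8\omega^2,\quad\lambda=\kappa\Lambda^{s+1},\quad\beta=\lambda^{-d-1},\quad\theta=8^{-d-1}\beta .
\]
Fix a scale $h\ge1$ and a region $Y\subseteq\X$ of positive volume. A round draws a set $S$ of $m\le n$ independent uniform points of $Y$, and obtains an estimate $\hf(x)$ of $f(x)$ for each of them. Let $\hx$ maximize $\hf$ on $S$. For $g\le h$ and $A\subseteq\R^d$, define
\[
P_g=\{x\in S:\hf(x)\ge\hf(\hx)-2^{1-g}\},\qquad
\hv(A)=|Y|\,\frac{\#(S\cap A)}{m},\qquad
w=c_d|Y|\frac{\ln n}{m}.
\]
Thus $P_g$ estimates $S\cap X_g$, and $\hv$ is an empirical volume with resolution $w$. The constant $c_d$ is fixed in Appendix~\ref{app:vc}.

Let $\cP$ be the family of convex hulls of at most $2^{d^2}$ points. It contains all simplices, and all Minkowski sums of at most $d$ parallelepipeds. Call the round \emph{good} if $|\hf-f|\le2^{-h-1}$ on $S$ and
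\begin{equation}\label{eq:vc}
\tfrac12|Q\cap A\cap Y|-w\ \le\ \hv(Q\cap A)\ \le\ 2|Q\cap A\cap Y|+w
\end{equation}
for all $Q\in\cP$ and all $A\in\{\X,X_{h-s-2},\dots,X_h\}$. By Appendix~\ref{app:vc}, \eqref{eq:vc} holds with probability at least $1-n^{-3}$.

Let $G_h=2^{\zeta h}$, where $\zeta$ is the exponent claimed in Theorem~\ref{thm:main} for the case at hand. In the planar case of (T), let instead $G_h=2^{zh}(1+zh)^b$, with $b$ the absolute constant of Lemma~\ref{lem:halo} below. We prove:

\begin{theorem}\label{thm:single}
Consider a good round with $2w\le\theta^d|B_h|$.
\begin{enumerate}
\item Under (L) or (T), if $x^*+B_h\subseteq Y$, then \Cover\ returns a region $Y'\supseteq x^*+B_h$.
\item Under (W), if $X_{h-s}\subseteq Y$, then \Tess\ returns a region $Y'\supseteq X_h$.
\end{enumerate}
In both cases $|Y'|=O(G_h|B_h|)$ and $\Delta(\hx)\le2^{1-h}$.
\end{theorem}

The bound on $|Y'|$ does not involve $|Y|$, so losses do not accumulate over the rounds. For the rest of the section we assume the hypotheses of the theorem. They imply
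\begin{equation}\label{eq:w}
8w\le|B_h|/(\kappa\Lambda^2).
\end{equation}

\paragraph{The labels.}
In both cases $|X_h\cap Y|\ge|B_h|/\Lambda^2$. Under (L) this is immediate. Under (W), apply the condition at scale $h+1$ to any point of $X_{h+1}$. By \eqref{eq:vc} and \eqref{eq:w}, $S$ therefore meets $X_h$. Hence $\Delta(\hx)\le2^{1-h}$ and
\[
f^*-3\cdot2^{-h-1}\le\hf(\hx)\le f^*+2^{-h-1}.
\]
Let $g\le h$. If $x\in S\cap X_g$, then $\hf(x)\ge\hf(\hx)-2^{-g}-2^{-h}$. If $x\in P_g$, then $f(x)\ge f^*-2^{1-h}-2^{1-g}$. Therefore
\begin{equation}\label{eq:labels}
S\cap X_g\subseteq P_g\subseteq X_{g-2}\qquad\text{for all }g\le h.
\end{equation}

\paragraph{The rounding.}
Simplices are nondegenerate unless stated otherwise. For a simplex $T$ with vertices $t_0,\dots,t_d$, listed in any order, let
\[
\Pi(T)=\Big\{\sum_{i=1}^dc_i(t_i-t_0):|c_i|\le1\Big\}.
\]
This is a symmetric parallelepiped of volume $\omega|T|$, and $T\subseteq t_0+\Pi(T)$. The third part of the next lemma is our counterpart of the sampling and rounding steps of~\cite{BCLP}.

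\begin{lemma}\label{lem:round}
Let $D$ be a convex body.
\begin{enumerate}
\item[(a)] Every simplex $T\subseteq D$ satisfies $D\subseteq t_0+\frac{|D|}{|T|}\Pi(T)$.
\item[(b)] A simplex $T\subseteq D$ of maximum volume satisfies $D\subseteq t_0+\Pi(T)$. Hence $|T|\ge|D|/\omega$ and $|D-D|\le2^d\omega|D|$.
\item[(c)] If $D\in\cP$ and $|D\cap Y|\ge8w$, then some simplex $T$ with vertices in $S\cap D$ has $|T|\ge|D\cap Y|/(8\omega)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $y=t_0+\sum_ic_i(t_i-t_0)$. By Cramer's rule, $|c_i|\,|T|$ is the volume of the possibly degenerate simplex obtained by replacing $t_i$ with $y$. This gives (a) and (b).

For (c), \eqref{eq:vc} gives $\hv(D)\ge\frac12|D\cap Y|-w\ge3w$. If $S\cap D$ lay in a hyperplane, it would lie in a member of $\cP$ of volume zero, and \eqref{eq:vc} would give $\hv(D)\le w$. So we can take a simplex $T$ of maximum volume with vertices in $S\cap D$. By Cramer's rule, $S\cap D\subseteq t_0+\Pi(T)$. Thus $\frac12|D\cap Y|-w\le\hv(D)\le2\omega|T|+w$, and the claim follows.
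\end{proof}

\paragraph{The cover.}
For a simplex $T$, let $T^+=t_0+\kappa\Pi(T)$.

\begin{algorithm}[h!]
\caption{\Cover}
\begin{algorithmic}[1]
\State call a simplex $T$ with vertices in $S$ \emph{full} if $\hv(T\cap P_h)\ge|T|/4+w$
\State \Return $Y'=\X\cap\bigcup_{T\text{ full}}T^+$
\end{algorithmic}
\end{algorithm}

Many full simplices may have the wrong shape. The next lemma, proved in Appendix~\ref{app:halo}, bounds the volume they add.

\begin{lemma}\label{lem:halo}
Let $N\ge2$, and let $A$ be a union of at most $N$ convex bodies of volume at most $v$. Let $U$ be a finite union of sets $T^+$, where each simplex $T$ satisfies $|T\cap A|\ge|T|/8$. Then:
\begin{enumerate}
\item[(a)] $|U|=O(N^{d+1}v)$;
\item[(b)] $|U|=O(N^2v)$ if the bodies are translates of one another;
\item[(c)] $|U|=O(N(\ln N)^bv)$ if in addition $d=2$, where $b$ is an absolute constant.
\end{enumerate}
\end{lemma}

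\begin{proof}[Proof of Theorem~\ref{thm:single}, part 1]
Let $K=x^*+B_h\subseteq X_h\cap Y$. By Lemma~\ref{lem:round}(b) and \eqref{eq:w}, $K$ contains a simplex $D$ with $|D|\ge|K|/\omega\ge8w$. By Lemma~\ref{lem:round}(c), some simplex $T\subseteq D$ with vertices in $S$ has $|T|\ge|K|/\kappa\ge8w$. By \eqref{eq:vc} and \eqref{eq:labels},
\[
\hv(T\cap P_h)\ge|T|/2-w\ge|T|/4+w.
\]
So $T$ is full, and $K\subseteq T^+$ by Lemma~\ref{lem:round}(a). Hence $K\subseteq Y'$.

Conversely, by \eqref{eq:vc} and \eqref{eq:labels}, every full $T$ has $2|T\cap X_{h-2}|+w\ge|T|/4+w$, that is, $|T\cap X_{h-2}|\ge|T|/8$. The set $X_{h-2}$ is covered by at most $\Lambda2^{zh}$ convex bodies of volume at most $\Lambda^2|B_h|$. Lemma~\ref{lem:halo} gives $|Y'|=O(G_h|B_h|)$.
\end{proof}

\paragraph{The tessellation.}
Under (W) we avoid the loss in Lemma~\ref{lem:halo} by using one shape everywhere. We want a symmetric body $E$ with two properties. A constant dilation of $E$ should contain $B_h$. Also, for every good sample $p$, a constant fraction of $p+E$ should be nearly optimal.

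We can test the second property, but not the first. The way out is that the second property survives the addition of the \emph{true} shape, even if $E$ was a wrong guess.

\begin{lemma}\label{lem:density}
Let $E,Q$ be symmetric convex bodies and $A,A'$ Borel sets. Suppose that $|A\cap(p+E)|\ge\mu|E|$, and that $|A'\cap(a+Q)|\ge\mu'|Q|$ for all $a\in A$. Then
\[
|A'\cap(p+E+Q)|\ge8^{-d}\mu\mu'|E+Q|.
\]
\end{lemma}
\begin{proof}
Consider the pairs $(a,y)$ with $a\in A\cap(p+E)$ and $y\in A'\cap(a+Q)$. They have measure at least $\mu\mu'|E||Q|$. For fixed $y$, any two admissible points $a$ differ by an element of $2(E\cap Q)$, so these points have volume at most $2^d|E\cap Q|$. Hence
\[
|A'\cap(p+E+Q)|\ge\frac{\mu\mu'|E||Q|}{2^d|E\cap Q|}.
\]
If $y=e+q$ with $e\in E$ and $q\in Q$, then $2E\cap(y+2Q)\supseteq e+(E\cap Q)$. Integrating over $y$ gives $4^d|E||Q|\ge|E+Q|\,|E\cap Q|$. The claim follows.
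\end{proof}

We therefore build $E$ as a sum of $d$ candidate shapes. At each step we permanently discard the candidates whose addition would make the sum too sparse. Among the survivors, we add the one reaching farthest in a new direction. The true shape always survives, so after $d$ steps it cannot stick out far in any direction.

\begin{algorithm}[h!]
\caption{\Tess}
\begin{algorithmic}[1]
\State $\cQ_0\gets\{\lambda\Pi(T):T\text{ a simplex with vertices in }S\}$, \ $E_0\gets\{0\}$, \ $P\gets P_{h-1}$
\For{$i=1,\dots,d$}
\State $g_i\gets h-1-3i$
\State $\cQ_i\gets$ all $Q\in\cQ_{i-1}$ such that, for every $p\in P$,\label{line:test}
\Statex \hspace{5em}$\hv\big(P_{g_i}\cap(p+E_{i-1}+Q)\big)\ge\theta^i|E_{i-1}+Q|+w$
\If{$\cQ_i=\emptyset$} \Return $\emptyset$ \EndIf
\State pick $Q_i\in\cQ_i$ and $u_i\in Q_i$ maximizing $r_i=\operatorname{dist}(u_i,\operatorname{span}(u_1,\dots,u_{i-1}))$
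\State $E_i\gets E_{i-1}+Q_i$
\EndFor
\State $e_1,\dots,e_d\gets$ Gram--Schmidt orthonormalization of $u_1,\dots,u_d$
\State tessellate $\R^d$ by a grid of boxes with side $r_i$ along $e_i$
\State \Return the part $Y'$ of $\X$ covered by the boxes meeting $P$ and their $3^d-1$ neighbors
\end{algorithmic}
\end{algorithm}

\begin{proof}[Proof of Theorem~\ref{thm:single}, part 2]
We proceed in four steps.

\textbf{(1) One candidate is right.} We find $Q^*\in\cQ_0$ such that $B_h\subseteq Q^*$ and
\begin{equation}\label{eq:star}
|X_{g-1}\cap(x+Q^*)|\ge\beta|Q^*|\qquad\text{whenever }h-s\le g\le h\text{ and }x\in X_g.
\end{equation}
Note that if a translate of one symmetric body lies in a translate of another, then the first body lies in the second, as one sees by taking difference sets. So Lemma~\ref{lem:round}(b) gives a symmetric parallelepiped $D\supseteq B_{h-s}$ with $|D|\le\omega\Lambda^s|B_h|$.

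Fix $x_0\in X_h$. Since $X_{h-1}\subseteq Y$, condition (W) and \eqref{eq:w} give $|(x_0+D)\cap Y|\ge|B_h|/\Lambda\ge8w$. By Lemma~\ref{lem:round}(c), some simplex $T\subseteq x_0+D$ with vertices in $S$ has $|T|\ge|B_h|/(8\omega\Lambda)\ge|D|/\lambda$. Let $Q^*=\lambda\Pi(T)$. Lemma~\ref{lem:round}(a) gives $D\subseteq Q^*$, and
\[
|Q^*|\le\lambda^d\omega|D|\le\lambda^d\omega^2\Lambda^s|B_h|\le|B_h|/(\beta\Lambda).
\]
For $g$ and $x$ as in \eqref{eq:star} we have $B_g\subseteq Q^*$. By (W), the left side of \eqref{eq:star} is then at least $|B_g|/\Lambda\ge|B_h|/\Lambda\ge\beta|Q^*|$.

\textbf{(2) The right candidate survives.} Whenever $\cQ_i\ne\emptyset$, line~\ref{line:test} together with \eqref{eq:vc} and \eqref{eq:labels} gives
\begin{equation}\label{eq:dense}
|X_{g_i-2}\cap(p+E_i)|\ge\tfrac12\theta^i|E_i|\qquad\text{for all }p\in P.
\end{equation}
We show by induction that $Q^*\in\cQ_i$ for $i=1,\dots,d$. Let $p\in P$ and $F=E_{i-1}+Q^*$. We claim that
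\[
|X_{g_i}\cap(p+F)|\ge4\theta^i|F|.
\]
For $i=1$ this follows from \eqref{eq:star}, because $p\in X_{h-3}$ and $g_1=h-4$. For $i>1$, apply Lemma~\ref{lem:density} with $A=X_{g_{i-1}-2}=X_{g_i+1}$ and $A'=X_{g_i}$. Its hypotheses are \eqref{eq:dense} at step $i-1$ and \eqref{eq:star}, and the resulting density is $8^{-d}\beta\theta^{i-1}/2=4\theta^i$.

Now $g_i\ge h-s$, so $X_{g_i}\subseteq Y$. Also $\theta^i|F|\ge\theta^d|B_h|\ge2w$. By \eqref{eq:vc} and \eqref{eq:labels},
\[
\hv(P_{g_i}\cap(p+F))\ge2\theta^i|F|-w\ge\theta^i|F|+w.
\]
So $Q^*\in\cQ_i$. Since $Q^*$ has positive volume, all $r_i$ are positive.

\textbf{(3) The box is sandwiched.} Let $R=\{y:|\langle y,e_i\rangle|\le r_i\text{ for all }i\}$. We show that
\begin{equation}\label{eq:box}
Q^*\subseteq R\subseteq2^{d-1}E_d.
\end{equation}
By the choice of $u_i$, every point $y$ of every member of $\cQ_i$ satisfies
\[
|\langle y,e_i\rangle|\le\operatorname{dist}(y,\operatorname{span}(u_1,\dots,u_{i-1}))\le r_i.
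\]
This gives the first inclusion. Since the families $\cQ_i$ are nested, it also gives $|\langle u_j,e_i\rangle|\le r_i$ for $j>i$. Now let $y=\sum_jc_ju_j\in R$. From $\langle y,e_i\rangle=c_ir_i+\sum_{j>i}c_j\langle u_j,e_i\rangle$ we get $|c_i|\le1+\sum_{j>i}|c_j|$, and so $|c_i|\le2^{d-i}$. As $u_j\in Q_j$ and $E_d=Q_1+\dots+Q_d$, the second inclusion follows.

\textbf{(4) The new region.} Let $x\in X_h$. By \eqref{eq:star}, $|X_{h-1}\cap(x+Q^*)|\ge\beta|B_h|>2w$. By \eqref{eq:vc} and \eqref{eq:labels}, $x+Q^*$ contains some $p\in P$. Then $x\in p+R$ by \eqref{eq:box}, so $x$ lies in the box of $p$ or in a neighbor. Thus $X_h\subseteq Y'$.

For the volume, note that $Y'\subseteq P+2R\subseteq P+2^dE_d$. Take a maximal $P'\subseteq P$ such that the sets $p+E_d$, $p\in P'$, are disjoint. Then $P\subseteq P'+2E_d$, and \eqref{eq:dense} with $i=d$ yields
\[
|Y'|\le(2^d+2)^d\,\#P'\,|E_d|\le2(2^d+2)^d\theta^{-d}|X_{h-s-2}|.
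\]
Finally, (W) gives $|X_{h-s-2}|\le\Lambda^{s+3}2^{zh}|B_h|$.
\end{proof}

\section{Optimization across all scales}\label{sec:all}
\Algo\ chains the rounds together, and tries all settings of the unknown parameters. In a \emph{run}, the guess for $\Lambda$ determines the constants of Section~\ref{sec:single}, $m$ is the sample size, and $t$ is the number of evaluations per point. Let $L=\lfloor\log_2n\rfloor$.

\begin{algorithm}[h!]
\caption{\Algo$(n)$}
\begin{algorithmic}[1]
\For{each routine in $\{\Cover,\Tess\}$ and all $\Lambda,m,t\in\{2,4,\dots,2^L\}$}
\State $Y_h\gets\X$ for all $h\le0$
\For{$h=1,2,\dots$, while $hmt\le n/(4L^3)$ and $|Y_{h-s}|>0$}
\State draw a set $S$ of $m$ independent uniform points from $Y=Y_{h-s}$
\State let $\hf(x)$ be the average of $t$ evaluations at $x$, for each $x\in S$
\State $\hx_h\gets\arg\max_S\hf$, \ $Y_h\gets$ the region returned by the routine
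\EndFor
\EndFor
\If{evaluations are exact} \Return the best point evaluated \EndIf
\State evaluate $\lfloor n/(4L^4)\rfloor$ more times each point $\hx_h$ with $h\le L$, from each run
\State \Return the one with the best average over these new evaluations
\end{algorithmic}
\end{algorithm}

There are $2L^3$ runs and at most $2L^4$ finalists, so at most $n$ evaluations are made. If $n$ is too small for the output to be defined, any point is returned.

The conditions of Definition~\ref{def:smooth} become weaker as $\Lambda$ grows, so we may assume that $\Lambda$ is a power of two. We may also assume that $n$ exceeds any given constant, since the regret is at most $1$.

\begin{lemma}\label{lem:run}
There is a constant $C_1$ with the following property. Consider a run with the true $\Lambda$ and the routine prescribed by Theorem~\ref{thm:single}. Let $H\ge1$, and suppose that $m\ge C_1G_H\ln n$ and $Hmt\le n/(4L^3)$. If evaluations are noisy, suppose also that $t\ge32\cdot4^H\ln n$. Then, with probability at least $1-2n^{-2}$, the run reaches round $H$ and $\Delta(\hx_H)\le2^{1-H}$.
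\end{lemma}
\begin{proof}
Conditionally on the past, each round violates \eqref{eq:vc} with probability at most $n^{-3}$. With noise, each estimate errs by more than $2^{-H-1}$ with probability at most $2\exp(-t4^{-H}/8)\le n^{-3}$. There are at most $n$ rounds and $n$ estimates. So, with probability at least $1-2n^{-2}$, every executed round $h\le H$ is good. Assume this event.

Let $K_h=x^*+B_h$ under (L) and (T), and $K_h=X_h$ under (W). Let $C_0\ge\Lambda$ bound the constant in Theorem~\ref{thm:single}. We prove by induction on $h\le H$ that
\[
K_h\subseteq Y_h\qquad\text{and}\qquad|Y_h|\le C_0G_H|B_h|.
\]
For $h\le0$ this holds because $Y_h=\X$ and $|B_0|\ge1/\Lambda$. Let $h\ge1$. The region $Y=Y_{h-s}$ contains $K_{h-s}\supseteq K_h$, and so has positive volume. Moreover,
\[
w=c_d|Y|\frac{\ln n}{m}\le\frac{c_dC_0\Lambda^s}{C_1}|B_h|.
\]
For $C_1=2c_dC_0\Lambda^s\theta^{-d}$, Theorem~\ref{thm:single} applies. It completes the induction, and at $h=H$ it bounds $\Delta(\hx_H)$.
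\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $C_2$ be a sufficiently large constant.

\textbf{Regret without noise.} Let $H$ be the largest integer with $HG_H\le n/(C_2\ln^4n)$. Take $t=2$, and let $m$ be the least power of two that is at least $C_1G_H\ln n$. Lemma~\ref{lem:run} applies, and the regret is at most $2^{1-H}$. If $\zeta=0$, then $G_H=1$ and $H=\lfloor n/(C_2\ln^4n)\rfloor$. If $\zeta>0$, then $H=O(\ln n)$, and the maximality of $H$ gives $2^{\zeta H}\ge n/(\ln n)^{O(1)}$.

\textbf{Regret with noise.} Let $H$ be the largest integer with $HG_H4^H\le n/(C_2\ln^5n)$. Then $H\le L$ and $2^{(\zeta+2)H}\ge n/(\ln n)^{O(1)}$. Take the least powers of two $m,t$ that meet the lower bounds in Lemma~\ref{lem:run}. The lemma gives a finalist with regret at most $2^{1-H}$. With probability at least $1-n^{-2}$, all final averages are accurate to within $O(\sqrt{\ln^5n/n})$. This additional error is within the claimed bound, since $\zeta\ge0$. The total failure probability is at most $3n^{-2}\le1/n$.

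\textbf{Running time.} A round examines at most $n^{d+1}$ simplices. Each test involves a polytope of constant complexity, and each $u_i$ can be taken to be a vertex. Every region is a union of polynomially many such polytopes. For fixed $d$, we can measure it and sample from it in polynomial time by triangulating the arrangement of their facet hyperplanes.
\end{proof}

\section{Lower bounds}\label{sec:lb}
We now show that Theorem~\ref{thm:main} cannot be obtained from the known guarantees by choosing a better partition. Let $\cT=(\cT_h)_{h\ge1}$ be any sequence of finite Borel partitions of $\X$, and let $C_h(x)$ be the cell of $\cT_h$ containing $x$. The cells need not be boxes, convex, or nested.

Say that $f$, with unique maximizer $x^*$, has \emph{dimension at most $z$ relative to $\cT$} if there are $\nu,C>0$ and $\rho\in(0,1)$ such that, for all $h$, the set $\{\Delta\le\nu\rho^h\}$ contains $C_h(x^*)$ and meets at most $C\rho^{-zh}$ cells of $\cT_h$. This is implied by the assumptions of~\cite{POO,BGV}, which count the cells meeting a slightly larger set. For a unit vector $u$ and $\alpha>1$, let
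\[
\phi_u(y)=\max\{|\langle u,y\rangle|,\ \|y\|_2^\alpha\}.
\]

\begin{theorem}\label{thm:lb}
Fix $\cT$ and $\alpha>1$. For almost every pair $(x^*,u)$, every $f$ such that $\Delta(x)$ is within constant factors of $\phi_u(x-x^*)$ has the following two properties.
\begin{enumerate}
\item It satisfies (T) with $z=0$, for some $\Lambda$.
\item If it has dimension at most $z$ relative to $\cT$, then $z\ge(d-1)(1-1/\alpha)$.
\end{enumerate}
\end{theorem}

The exceptional set is null, so the conclusion holds simultaneously for any countable collection of partitions. The proof, in Appendix~\ref{app:lb}, rests on two observations. A cell that has width $\varepsilon$ in a random direction typically has volume $O(\varepsilon^d)$. And the cell of a random point is typically not much smaller than the cells around it are on average. Hence the $\varepsilon$-optimal set, whose volume is of order $\varepsilon^{1+(d-1)/\alpha}$, must meet many cells.

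\section{Conclusions}
Optimistic optimization does not need a partition that matches the function. Rounding the good samples recovers enough of the local geometry, at every scale, to compete with algorithms that are told the semi-metric. Three questions remain.\\
\textbf{Q1:} Can exponent $z$ be attained under (T) when $z>0$ and $d\ge3$? Our planar proof uses the Kakeya maximal theorem, so extending it directly would require Kakeya-type estimates in higher dimension.\\
\textbf{Q2:} What is the right dependence on $d$, and can it be achieved by a practical algorithm?\\
\textbf{Q3:} Can convex profiles be replaced by curved ones, such as neighborhoods of algebraic ridges?

\appendix
\section{Ancillary results}

\subsection{Relative deviation bounds}\label{app:vc}
We use the following inequalities of Vapnik and Chervonenkis; see~\cite[Theorem 5.1]{BBL}.

\begin{theorem}
Let $\mathcal H$ be a class of sets with growth function $\Gamma$, and let $\pi_m$ be the empirical measure of $m$ independent draws from a distribution $\pi$. Let $\xi=4(\ln\Gamma(2m)+\ln(8/\delta))/m$. With probability at least $1-\delta$, every $Z\in\mathcal H$ satisfies
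\[
\pi(Z)-\pi_m(Z)\le\sqrt{\xi\,\pi(Z)}\qquad\text{and}\qquad\pi_m(Z)-\pi(Z)\le\sqrt{\xi\,\pi_m(Z)}.
\]
\end{theorem}

By the AM--GM inequality, these imply $\frac12\pi(Z)-\xi\le\pi_m(Z)\le2\pi(Z)+\xi$. Every member of $\cP$ is an intersection of a number of halfspaces bounded in terms of $d$. So the sets $Q\cap A$ in \eqref{eq:vc} have a growth function that is polynomial, with degree and coefficients depending only on $d$. Taking $\pi$ uniform on $Y$ and $\delta=n^{-3}$ gives $\xi\le c_d\ln n/m$ for a suitable $c_d$. Multiplying by $|Y|$ gives \eqref{eq:vc}.

\subsection{The Kakeya maximal function in the plane}
For $\tau\ge1$, let $M_\tau\psi(x)$ be the supremum of the averages of $|\psi|$ over all rectangles that contain $x$ and have side ratio $\tau$, of any size and orientation.

\begin{theorem}[C\'ordoba~\cite{Cordoba}]\label{thm:cordoba}
There are absolute constants $C,b_0$ such that $\|M_\tau\psi\|_2\le C(\ln3\tau)^{b_0}\|\psi\|_2$ for all $\tau\ge1$ and all $\psi\in L^2(\R^2)$.
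\end{theorem}

\section{Supplementary material for Section~\ref{sec:single}}\label{app:halo}
We prove Lemma~\ref{lem:halo}. All constants here depend only on $d$. Let $A_1,A_2,\dots$ be the bodies whose union is $A$, and fix points $a_j\in A_j$. Let $D_j=A_j-A_j$. Then $A_j\subseteq a_j+D_j$, and $|D_j|=O(v)$ by Lemma~\ref{lem:round}(b). Let $T$ be a simplex with $|T\cap A|\ge|T|/8$.

\paragraph{Proof of (a).}
For some $j$ we have $|T\cap A_j|\ge|T|/(8N)$. By Lemma~\ref{lem:round}(b), $T\cap A_j$ contains a simplex $T'$ with $|T'|\ge|T|/(8\omega N)$. Since $\Pi(T')\subseteq dD_j$, Lemma~\ref{lem:round}(a) gives $T\subseteq a_j+O(N)D_j$. Since $\Pi(T)\subseteq d(T-T)$, also $T^+\subseteq a_j+O(N)D_j$. So $U$ is covered by at most $N$ sets of volume $O(N^dv)$.

\paragraph{Proof of (b).}
Now all the $D_j$ equal one body $D$. Let $J=8(2\kappa)^d\omega$ and $\Sigma=\{1+i/J:i=0,\dots,J\}$. Fix $y\in T^+$, and consider the $J+1$ sets
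\[
\sigma\big((T\cap A)-y\big),\qquad\sigma\in\Sigma.
\]
Each has volume at least $|T|/8$. The set $T^+-y$ is convex and contains both $0$ and $T-y$. So all of them lie in $2(T^+-y)$, which has volume $J|T|/8$. Two of them must therefore intersect. That is, $\sigma(a-y)=\sigma'(a'-y)$ for some $a,a'\in A$ and distinct $\sigma,\sigma'\in\Sigma$. If $a\in A_j$ and $a'\in A_{j'}$, then
\[
y=\frac{\sigma a-\sigma'a'}{\sigma-\sigma'}\ \in\ \frac{\sigma a_j-\sigma'a_{j'}}{\sigma-\sigma'}+4JD.
\]
Thus $U$ is covered by $(J+1)^2N^2$ translates of $4JD$.

\paragraph{Proof of (c).}
The statement is invariant under invertible linear maps, and we may take $v=|A_1|$. By John's theorem we may then assume that $D$ contains the unit disc $\mathbb D$ and that $v=\Theta(1)$. The set $A'=A+\mathbb D$ is covered by $N$ translates of $2D$, so $|A'|=O(N)$.

Let $F=\Pi(T)+\mathbb D$. We have $|A\cap(t_0+\Pi(T))|\ge|\Pi(T)|/(8\omega)$. Lemma~\ref{lem:density}, with $Q=\mathbb D$ and $\mu'=1$, gives
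\[
|A'\cap(t_0+F)|=\Omega(|F|).
\]
In particular $|F|=O(N)$. The body $t_0+\kappa F$ contains $T^+$, $t_0+F$, and a unit disc. By John's theorem it lies in a rectangle of area $O(|F|)$ whose side lengths are powers of two. Both sides are at least $2$, so the side ratio $\tau$ is a power of two with $\tau=O(N)$. A constant fraction of this rectangle lies in $A'$. Hence $T^+\subseteq\{M_\tau\mathbf 1_{A'}\ge c\}$ for an absolute constant $c>0$.

By Chebyshev's inequality and Theorem~\ref{thm:cordoba}, each such set has area $O(N(\ln N)^{2b_0})$. There are $O(\ln N)$ possible values of $\tau$, so (c) holds with $b=2b_0+1$. \qed

\section{Supplementary material for Section~\ref{sec:lb}}\label{app:lb}
We prove Theorem~\ref{thm:lb}. For $j\ge1$ let $D_j=\{\phi_u\le2^{-j}\}$. This is a symmetric convex body inside the unit ball, with
\[
|D_j|=\Theta\big(2^{-j-j(d-1)/\alpha}\big).
\]

\paragraph{Proof of (1).}
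Almost every $x^*$ is interior. Take $B_h=D_{h+j_0}$, with $j_0$ so large that $x^*+B_h\subseteq X_h$ for all $h\ge0$. This is a profile for large $\Lambda$. Moreover, $X_h-x^*$ lies in a dilation of $B_h$ by a factor independent of $h$. So $X_h$ is covered by a bounded number of translates of $B_h$.

\paragraph{Proof of (2).}
Draw $x^*$ and $u$ independently and uniformly. Let $N_{h,j}$ be the number of cells of $\cT_h$ that meet $x^*+D_j$ in positive volume. For $h,j\ge1$, put $\eta=(hj)^{-2}$ and consider two events:
\begin{itemize}
\item[(i)] $N_{h,j}\,|C_h(x^*)|\le\eta|D_j|$;
\item[(ii)] $C_h(x^*)$ has width at most $2^{-j}$ in direction $u$, and $|C_h(x^*)|\ge2^{-jd}/\eta$.
\end{itemize}
We show that each has probability $O(\eta)$, with a constant depending only on $d$.

For (i), fix $u$. A maximal packing argument covers $\X$ by $O(1/|D_j|)$ translates $W$ of $\frac12D_j$. Let $N_W$ be the number of cells meeting $W$ in positive volume. We can ignore $W$ if $N_W=0$. If $x^*\in W$, then $W\subseteq x^*+D_j$, so $N_{h,j}\ge N_W$. Up to a null set, the points $x^*\in W$ satisfying (i) therefore lie in at most $N_W$ cells, each of volume at most $\eta|D_j|/N_W$. Their total volume is at most $\eta|D_j|$. Summing over $W$ gives $O(\eta)$.

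For (ii), fix $x^*$ with $|C_h(x^*)|\ge2^{-jd}/\eta$. By Lemma~\ref{lem:round}(b), the closed convex hull of the cell contains a simplex $T$ with $|T|\ge2^{-jd}/(\omega\eta)$. If the width condition holds, then the segment from $0$ to $u$ lies in
\[
\{y:|\langle y,t_i-t_0\rangle|\le2^{-j}\text{ for }i=1,\dots,d\}.
\]
This set has volume $2^{d-jd}/(d!\,|T|)=O(\eta)$. So such directions $u$ have probability $O(\eta)$.

By the Borel--Cantelli lemma, almost surely only finitely many of these events occur. Fix such a pair $(x^*,u)$. Suppose that $c\,\phi_u(x-x^*)\le\Delta(x)\le\phi_u(x-x^*)/c$ on $\X$, and that $f$ has dimension at most $z$ relative to $\cT$, with parameters $\nu,C,\rho$. From now on constants may depend on all these quantities.

For large $h$, let $\varepsilon=\nu\rho^h$. Let $j$ be least with $2^{-j}\le c\varepsilon$, and $j'$ greatest with $2^{-j'}\ge2\varepsilon/c$. Both are positive and $O(h)$. Since $(x^*+D_j)\cap\X\subseteq\{\Delta\le\varepsilon\}$, we have $N_{h,j}\le C\rho^{-zh}$. Since $C_h(x^*)\subseteq\{\Delta\le\varepsilon\}$, this cell has width at most $2^{-j'}$ in direction $u$.

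For large $h$, event (ii) fails for $(h,j')$, so $|C_h(x^*)|=O(h^4\varepsilon^d)$. Event (i) fails for $(h,j)$, so
\[
C\rho^{-zh}\ \ge\ N_{h,j}\ >\ \frac{|D_j|}{(hj)^2|C_h(x^*)|}\ =\ \Omega\big(h^{-8}\rho^{-h(d-1)(1-1/\alpha)}\big).
\]
Letting $h\to\infty$ gives $z\ge(d-1)(1-1/\alpha)$. \qed

\end{document}
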